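# How Many Observers Does Combinatorial Partial Monitoring with Linear Rewards Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The GCB algorithm of Lin et al. (2014) learns over an exponentially large action space $\mathcal X$ with regret $\tilde O(T^{2/3})$, using feedback from at most $n$ actions, where $n$ is the outcome dimension. We determine how far this regret can be improved when feedback may be requested on $K$ distinct, adaptively chosen actions. We assume linear rewards and an interior mean outcome at which all actions tie, as holds when actions are sets of equal size. For every such game and every fixed $K$, we prove that the minimax regret is $\tilde\Theta(T^{1/(2-2^{-k})})$, where $k\in\{0,1,\dots,\infty\}$ is the value of a noiseless game on the faces of the reward polytope. Every exponent $1,\frac23,\frac47,\frac8{15},\dots,\frac12$ occurs. In locally observable games, $2n\log_2(|\mathcal X|+1)$ observed actions give $\tilde O(\sqrt T)$ regret, however large $T$ is. This number is optimal up to an absolute constant in the crowdsourcing application of Lin et al., where $\Theta(N^2M\log M)$ observed actions are necessary and sufficient for $N\ge4$ workers and $M\ge N$ tasks.

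## 1. Introduction

In a partial monitoring game, a player repeatedly selects an action, earns a reward that she may not see, and receives a signal about a random outcome. Her *regret* after $T$ steps measures how much less she earns than the best fixed action. Since informative actions can have poor rewards, she has to decide how much to pay for information.

Lin et al. (2014) introduced a combinatorial version in which the outcome lies in $[0,1]^n$ and the signal is a linear function of it. Their motivating example is a crowdsourcing platform that matches workers to tasks. Performance reports are burdensome and can be sensitive, so the participants agree to report on only a few matchings. The GCB algorithm therefore fixes a *global observer set* of at most $n$ actions and uses no other feedback. Its regret is $O(T^{2/3}\log T)$.

With feedback from all actions, the regret drops to $\tilde O(\sqrt T)$ in *locally observable* games (Kirschner et al., 2020). The crowdsourcing game is then of this kind. However, unrestricted reporting is what the application was meant to avoid. Lin et al. name more flexible observer sets as a direction for future work. This raises the question of what a small observer set can achieve if it is chosen during play.

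In this paper, we answer this question for linear rewards. The player may request feedback on at most $K$ distinct actions, which we call her *observers*. She may consult them as often as she likes and may switch actions freely. The difficulty is that an observer becomes expensive once it turns out to be suboptimal, and replacing it uses up budget. Our lower bounds assume that all actions tie at some interior mean outcome. They concern a fixed game and budget as $T\to\infty$.

Our contributions are as follows.

(a) We determine the minimax regret, up to a logarithmic factor, for every such game and every $K$. The three nontrivial rates $T$, $T^{2/3}$ and $\sqrt T$ of the known classification become an infinite sequence. A deterministic *hiring game* decides which rate applies.

(b) We show that in every locally observable game, $2n$ observers give regret $\tilde O(T^{4/7})$ and $2n\log_2(|\mathcal X|+1)$ observers give $\tilde O(\sqrt T)$. The latter budget does not depend on $T$.

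(c) For crowdsourcing, we find the budget needed for each rate up to absolute constants. Regret $\tilde O(\sqrt T)$ takes $\Theta(n\log|\mathcal X|)$ adaptive observers. An observer set fixed in advance cannot beat $T^{2/3}$ unless it involves at least half of all assignments.

Section 2 reviews related work, and Section 3 defines the model and the hiring game. Section 4 gives the algorithm and the main theorems. Section 5 treats crowdsourcing, and Section 6 lists open questions. The proofs follow in the supplementary material.

## 2. Related Work

Finite partial monitoring games have minimax regret $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014). Kirschner et al. (2020; 2023) extended this classification, up to logarithms, to linear partial monitoring with finitely many actions. These results do not limit the number of observers. Chaudhuri & Tewari (2016) keep the fixed observer set of GCB, improve its regret to $O(T^{2/3}\sqrt{\log T})$, and remove its dependence on $\log|\mathcal X|$. In our results, $\log|\mathcal X|$ appears in the number of observers, where it cannot be removed.

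The exponents $1/(2-2^{-k})$ and the time grid that produces them come from work on limited switching and batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Closest in spirit is Simchi-Levi & Xu (2019), who show that bandit regret moves through these exponents as a switching budget grows. Those lower bounds do not apply here, since our player can switch and adapt at every step. Batched elimination for linear bandits (Esfandiari et al., 2021; Ruan et al., 2021) can use a small design in each batch. The resulting bound on the number of observed actions grows with the number of batches, and hence with $T$.

Our horizon-independent bound uses backwards analysis (Seidel, 1993) of greedy bases under a random order, an idea related to matroid sampling (Karger, 1998).

## 3. Model and Definitions

An instance consists of a finite action set $\mathcal X$, a reward function $r$, and a matrix $M_x$ with $n$ columns for each $x\in\mathcal X$. The environment fixes an unknown distribution $p$ on $[0,1]^n$ with mean $\nu$. At each step $t=1,\dots,T$:

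1. The environment draws $\mathbf v(t)\sim p$ independently.
2. The player selects $x(t)$ and decides whether to request feedback.
3. She earns $r(x(t),\mathbf v(t))$ without seeing it. If she made a request, she sees $M_{x(t)}\mathbf v(t)$.

The player knows the instance and $T$, and may randomize. She has *budget* $K$ if, on every run, her requests involve at most $K$ distinct actions. The *gap* of an action is the amount by which its expected reward falls short of the best one. The regret is the expected sum of the gaps of $x(1),\dots,x(T)$. We write $R^*_K(T)$ for the infimum, over players with budget $K$, of the worst-case regret over $p$.

### 3.1. Assumptions

- **Linear rewards.** We have $r(x,\mathbf v)=c_x^\top\mathbf v$, where the vectors $c_x\in\mathbb R^n$ are not all equal.
- **Existence of a tie point.** There is $\nu^\circ\in(0,1)^n$ at which $c_x^\top\nu^\circ$ is the same for all $x$.

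The second assumption is used only for lower bounds. It holds with $\nu^\circ=(\frac12,\dots,\frac12)$ whenever all $c_x$ have the same coordinate sum. This covers assignments, spanning trees, subsets of a fixed size, and rankings with position weights.

### 3.2. The hiring game

For $F\subseteq\mathcal X$ and $\theta\in\mathbb R^n$, let $F[\theta]$ be the set of maximizers of $c_x^\top\theta$ over $x\in F$. A *face* is a set of the form $\mathcal X[\theta]$. Faces correspond to the nonempty faces of the polytope $\operatorname{conv}\{c_x\}$, and we give them the same dimensions. If $F$ is a face, so is $F[\theta]$. For $\sigma\subseteq\mathcal X$, let $M_\sigma$ be the stack of the matrices $M_z$, $z\in\sigma$, with $\ker M_\emptyset=\mathbb R^n$.

**Definition 3.1 (Resolving set).** A set $S$ *resolves* a face $F$ if $c_x-c_y\perp\ker M_{S\cap F}$ for all $x,y\in F$. The instance is *locally observable* if every face resolves itself.

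Only the members of $S$ inside $F$ count, because only they are cheap to play when the actions of $F$ are nearly optimal.

**Definition 3.2 (Hiring game).** The game starts with $F=\mathcal X$ and $S=\emptyset$. Each round proceeds as follows.

1. An adversary announces a vector $\theta\in\mathbb R^n$.
2. While $S$ does not resolve $F$, the player names an action $z\in F\setminus S$. The adversary adds to $\theta$ a vector of his choice from $\ker M_{S\cap F}$, and then $z$ joins $S$. The player loses if she has to name an action when $|S|=K$ or $F\subseteq S$.
3. The face $F$ is replaced by $F[\theta]$.

The *depth* $\kappa(K)\in\{0,1,\dots,\infty\}$ is the supremum of the numbers of rounds that the player can guarantee to complete. We let $B_k$ be the least $K$ with $\kappa(K)\ge k$.

Each round represents one scale of the unknown mean. The adversary may revise that scale in any direction that the hired actions in $F$ cannot see.

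### 3.3. Relationship with earlier observability conditions

A global observer set $\sigma$ in the sense of Lin et al. has $\ker M_\sigma=\{0\}$. It resolves $\mathcal X$, so $\kappa(|\sigma|)\ge1$.

For the unlimited budget $K=|\mathcal X|$, only three depths are possible. The depth is $0$ if $\mathcal X$ does not resolve itself, and $\infty$ if the instance is locally observable. Otherwise it is $1$, since the adversary can reach any face in one round. These are the familiar hopeless, easy and hard cases.

With a budget, every depth occurs. Take $n$ actions with $c_x=e_x$ and $M_x=I_n$, and let $K\le n-2$. One hire per round suffices. On the other hand, the adversary can answer each hire $z$ with $\theta=-e_z$, which removes only $z$ from the face. Hence $\kappa(K)=K$.

## 4. Learning Algorithm

The algorithm follows a strategy for the hiring game and generates the adversary's moves from data. Plain least-squares estimates are not suitable for this. Noise breaks near-ties arbitrarily, so $F[\theta]$ could lose the optimal action. Near-ties must be rounded to exact ties, and this must be done without revising what earlier observers in the round have reported. The following lemma shows that this is possible.

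**Lemma 4.1 (Online rounding).** *There are a constant $H$, depending only on the instance, and a procedure with the following behavior. It receives $\varepsilon>0$ and then, one at a time, sets $\sigma_1\subsetneq\sigma_2\subsetneq\cdots\subseteq\mathcal X$, with an estimate $\hat y_z$ for each new action $z$. After receiving $\sigma_i$ it outputs $\theta_i\in\mathbb R^n$.*

*(i) For arbitrary estimates, $\theta_i-\theta_{i-1}\in\ker M_{\sigma_{i-1}}$ for $i\ge2$.*

*(ii) Suppose that $\|\hat y_z-M_z\nu\|\le\varepsilon$ for all $z\in\sigma_i$, and that $a=c_x-c_y$ is orthogonal to $\ker M_{\sigma_i}$. Then $|a^\top(\theta_i-\nu)|\le H\varepsilon$, and $a^\top\theta_i>0$ implies $a^\top\nu>0$.*

**Algorithm 1** (halted after $T$ steps)

**Require:** a strategy that completes $k$ rounds with budget $K$; sample sizes $m_j$; accuracies $\varepsilon_j$.

1. Set $F\leftarrow\mathcal X$ and $S\leftarrow\emptyset$.
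2. For $j=1,\dots,k$:
   - Play each $z\in S\cap F$ for $m_j$ steps, and let $\hat y_z$ be its average feedback.
   - Restart the rounding procedure with accuracy $\varepsilon_j$. Give it $S\cap F$, and let $\theta$ be its output.
   - While $S$ does not resolve $F$: add the strategy's choice $z$ to $S$, play it for $m_j$ steps to obtain $\hat y_z$, and let $\theta$ be the procedure's output on the enlarged set $S\cap F$.
   - Set $F\leftarrow F[\theta]$.
3. Play one action of $F$, without feedback, for the remaining steps.

By Lemma 4.1(i), the vectors $\theta$ are legal moves of the adversary whatever the noise. The budget is therefore respected on every run.

### 4.1. Results on Regret Bound

Let $\alpha_k=1/(2-2^{-k})$ and $\alpha_\infty=\frac12$.

**Theorem 4.2 (Classification).** *Fix an instance with linear rewards and a tie point. Fix a budget $K$, and let $k=\kappa(K)$. There are constants $c,C>0$, depending on the instance and $K$, such that for all sufficiently large $T$,*
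$$c\,T^{\alpha_k}\le R_K^*(T)\le C\,T^{\alpha_k}(\ln T)^{1-\alpha_k}.$$
*The upper bound is attained by Algorithm 1 and does not need the tie point.*

**Theorem 4.3 (Sufficient budget).** *In every locally observable instance with linear rewards, for $1\le k\le\infty$,*
$$B_k\le n\cdot\min\{k,\ n,\ 2\log_2(|\mathcal X|+1)\}.$$

The exponent of GCB is thus $\alpha_1$. In a locally observable instance, budgets $2n$ and $3n$ give exponents at most $\frac47$ and $\frac8{15}$. A budget of order $n\min\{n,\log|\mathcal X|\}$ gives $\frac12$.

Algorithm 1 plays at most $K+1$ distinct actions. Conversely, a player who plays at most $K$ distinct actions has budget $K$. Up to one action, the theorems therefore also describe how many distinct actions must be *played* when feedback is unrestricted.

The constants in Theorem 4.2 can be large, and we do not claim that Algorithm 1 is computationally efficient.

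## 5. Crowdsourcing Application

There are $N$ workers and $M\ge N$ tasks. The outcome lists the performance of all $n=NM$ worker-task pairs. An action consists of an assignment of the workers to distinct tasks, together with a choice of $s$ of its $N$ pairs. The reward is the total performance of the assignment. The feedback is the total performance of the $s$ chosen pairs.

This is the application of Lin et al., with the reported pairs made part of the action. We omit matchings that leave a worker idle, since completing such a matching preserves its report and cannot lower its reward. Both assumptions of Section 3.1 hold.

**Theorem 5.1.** *Let $4\le N\le M$ and $1\le s\le N$, and put $h=\lfloor N/2\rfloor\lfloor\log_2(M/2)\rfloor$.*

*(a) For $1\le k\le\infty$,*
$$\frac n{32}\min\{\lceil k/2\rceil,\ h\}\ \le\ B_k\ \le\ n\min\{k,\ 2\log_2(|\mathcal X|+1)\}.$$
*Hence $B_k=\Theta(NM\min\{k,N\log M\})$ with absolute constants. In particular, the least fixed budget with regret $\tilde O(\sqrt T)$ is $\Theta(N^2M\log M)=\Theta(n\log|\mathcal X|)$.*

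*(b) Suppose that feedback is confined to a set of actions fixed in advance, and that this set involves fewer than half of the assignments. Then the minimax regret is $\Omega(T^{2/3})$.*

For $n\le K<nh/32$, part (a) gives $\lfloor K/n\rfloor\le\kappa(K)\le64K/n$. In this range the optimal exponent is $\frac12+2^{-\Theta(K/n)}$.

When single pairs are reported, a budget of the optimal order is compatible with regret that is polynomial in the instance size.

**Proposition 5.2.** *For $s=1$ and every $T\ge2$, a player with budget at most $2n\log_2(|\mathcal X|+1)$ achieves regret $O(n^{3/2}\sqrt{T\ln(nT)})$, with an absolute constant.*

## 6. Future Work

Our classification leaves out nonlinear rewards and instances without a tie point, and it does not settle the logarithmic factors. The $O(n\log|\mathcal X|)$ strategy comes from a probabilistic existence proof. It would be useful to implement it with an offline optimization oracle. Finally, a budget that only has to hold in expectation may lead to a different classification.

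---

# Supplementary Material

Norms and distances are Euclidean. In Sections A and B, implicit constants may depend on the instance and $K$, but not on $T$.

## A. The Upper Bound in Theorem 4.2

### A.1. Proof of Lemma 4.1

The procedure receives at most $q=|\mathcal X|+1$ sets. Define finite families of subspaces $\mathcal W_q\subseteq\dots\subseteq\mathcal W_0$ as follows. Let $\mathcal W_q=\{(c_x-c_y)^\perp:x,y\in\mathcal X\}$. Obtain $\mathcal W_{i-1}$ from $\mathcal W_i$ by adding all intersections of subspaces of the form $W+\ker M_\sigma$, with $W\in\mathcal W_i$ and $\sigma\subseteq\mathcal X$. The empty intersection is $\mathbb R^n$.

Choose $C\ge\max\{2\sqrt q,\|M_{\mathcal X}\|\}$ so that the following hold for every $U=\ker M_\sigma$, all $V,V_1,V_2,\ldots\in\mathcal W_0$, and all $u$:
$$\operatorname{dist}(u,U)\le C\|M_\sigma u\|,\tag{1}$$
$$\operatorname{dist}\Big(u,\bigcap_lV_l\Big)\le C\max_l\operatorname{dist}(u,V_l),\tag{2}$$
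$$\operatorname{dist}\big(u,V\cap(u+U)\big)\le C\operatorname{dist}(u,V)\quad\text{if }u\in V+U.\tag{3}$$
Such a $C$ exists because each of these finitely many inequalities compares two seminorms with the same kernel on a finite-dimensional space. Put $\Lambda_q=1$ and define, for decreasing $i$,
$$\Gamma_i=C^2(3\Lambda_i+1),\qquad\Lambda_{i-1}=C\,\Gamma_i^{|\mathcal W_i|}.$$

Write $U_i=\ker M_{\sigma_i}$, and start from $U_0=\mathbb R^n$, $\theta_0=0$ and $\eta_0=\varepsilon$. We maintain numbers $\eta_i\ge\varepsilon$ and two invariants, both trivial for $i=0$.

- **(I)** For each $W\in\mathcal W_i$, the distance $\operatorname{dist}(\theta_i,W+U_i)$ is either $0$ or greater than $\Lambda_i\eta_i$.
- **(II)** If the estimates received so far are $\varepsilon$-accurate, then $\operatorname{dist}(\nu,\theta_i+U_i)\le\eta_i$.

*Fitting.* At step $i$, let $u$ minimize $\|M_{\sigma_i}u-\hat y\|$ over $\theta_{i-1}+U_{i-1}$, where $\hat y$ stacks the estimates. Suppose the estimates are accurate. By (II), some competitor is within $\eta_{i-1}$ of $\nu$. Hence
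$$\|M_{\sigma_i}(u-\nu)\|\le C\eta_{i-1}+2\sqrt q\,\varepsilon\le2C\eta_{i-1},$$
and (1) gives
$$\operatorname{dist}(\nu,u+U_i)\le2C^2\eta_{i-1}.\tag{4}$$

*Rounding.* Consider the numbers $d_W=\operatorname{dist}(u,W+U_i)$ for $W\in\mathcal W_i$. By the pigeonhole principle, there is $r=\Gamma_i^l\eta_{i-1}$ with $0\le l\le|\mathcal W_i|$ such that no $d_W$ lies in $(r,\Gamma_ir]$. Let
$$V=\bigcap_{W:\,d_W\le r}(W+U_i)\in\mathcal W_{i-1}.$$
By (2), $\operatorname{dist}(u,V)\le Cr\le\Lambda_{i-1}\eta_{i-1}$. Since $u-\theta_{i-1}\in U_{i-1}$, invariant (I) for step $i-1$ forces $u\in V+U_{i-1}$. By (3), we can output
$$\theta_i\in V\cap(u+U_{i-1})\quad\text{with}\quad\|\theta_i-u\|\le C^2r.$$

Set $\eta_i=3C^2r$. Then (II) follows from (4). For (I), if $d_W\le r$, then $\theta_i\in W+U_i$. Otherwise
$$\operatorname{dist}(\theta_i,W+U_i)>(\Gamma_i-C^2)r=\Lambda_i\eta_i.$$
Neither the construction of $\theta_i$ nor the proof of (I) used accuracy, so part (i) holds for arbitrary estimates.

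For part (ii), we may assume $a\ne0$. The recursion gives $\eta_i=O(\varepsilon)$, and (II) gives $|a^\top(\theta_i-\nu)|\le\|a\|\eta_i$. The subspace $a^\perp$ belongs to $\mathcal W_i$ and contains $U_i$. By (I), $a^\top\theta_i>0$ therefore implies $a^\top\theta_i>\|a\|\eta_i$, and so $a^\top\nu>0$. ∎

### A.2. Regret of Algorithm 1

Depth $0$ needs no proof. Otherwise, let the algorithm use $k\le T$ rounds, with $L=\ln T$ and $\varepsilon_j=C_0\sqrt{L/m_j}$. For a suitable constant $C_0$, Hoeffding's inequality and a union bound over rounds, actions and rows show that, with probability $1-O(1/T)$, every estimate in every round $j$ is $\varepsilon_j$-accurate. The complementary event contributes $O(1)$ regret.

Assume accuracy, and let $x^*$ be an optimal action. Suppose that $x^*\in F$ at the start of round $j$, as is true for $j=1$. Let $\theta$ be the last vector of the round, let $y\in F[\theta]$, and put $a=c_y-c_{x^*}$. Lemma 4.1(ii) applies because $S$ resolves $F$.

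Since $a^\top\nu\le0$, the lemma gives $a^\top\theta\le0$, and hence $a^\top\theta=0$. Thus $x^*\in F[\theta]$, and the gap of $y$ is $a^\top(\theta-\nu)\le H\varepsilon_j$.

Round $j$ lasts at most $|\mathcal X|m_j$ steps, so the regret is
$$O\Big(m_1+\sum_{j=2}^km_j\varepsilon_{j-1}+T\varepsilon_k\Big).$$

If $\kappa(K)=k<\infty$, take $\rho=(T/L)^{\alpha_k}$ and $m_j=\lceil L\rho^{2-2^{1-j}}\rceil$. Each of the $k+1$ terms is then $O(L\rho)=O(T^{\alpha_k}L^{1-\alpha_k})$.

If $\kappa(K)=\infty$, take $k=\lceil\log_4T\rceil$ and $m_j=4^j$. The constants do not depend on the strategy, and the total is $O(\sqrt{TL})$. ∎

## B. The Lower Bound in Theorem 4.2

### B.1. A family of outcome distributions

The player sees samples of $M_z\mathbf v$, which can reveal more than their mean. We need perturbations of the mean that leave the entire feedback distribution unchanged.

Let $D\subset(0,1)^n$ be a cube centered at $\nu^\circ$. Let $\varphi$ be a smooth probability density with compact support in the interior of $D$. Define
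$$p_\theta=\frac{\mathbf 1_D}{\operatorname{vol}D}-\theta^\top\nabla\varphi.$$
For small $\|\theta\|$, this is a probability density that is at least $1/(2\operatorname{vol}D)$ on $D$. Integration by parts shows that its mean is $\nu^\circ+\theta$. The gap of $x$ under $p_\theta$ is therefore $\max_y(c_y-c_x)^\top\theta$. Let $\mathbb P_\theta$ denote the law of a run against $p_\theta$.

**Lemma B.1.** *Let $\theta,\theta'$ be small, and let $\tau\le T$ be a stopping time. Let $J$ count the requests up to step $\tau$ on actions $z$ with $M_z(\theta-\theta')\ne0$. For every event $E$ determined by the history through step $\tau$,*
$$|\mathbb P_\theta(E)-\mathbb P_{\theta'}(E)|=O\big(\|\theta-\theta'\|\sqrt{\mathbb E_\theta J}\big).$$

*Proof.* The function $p_\theta-p_{\theta'}$ integrates to zero along every line parallel to $\theta-\theta'$. If $M_z(\theta-\theta')=0$, then $M_z\mathbf v$ is constant on these lines, so it has the same law under both densities.

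For any other $z$, the data processing inequality bounds the KL divergence between the two feedback laws by
$$\int_D\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}}=O(\|\theta-\theta'\|^2).$$
By the chain rule, the stopped histories have divergence $O(\|\theta-\theta'\|^2\,\mathbb E_\theta J)$. Pinsker's inequality completes the proof. ∎

### B.2. Infinite depth

Choose $w$ such that $c_x^\top w$ is not constant in $x$. Then $\mathcal X[w]$ and $\mathcal X[-w]$ are disjoint. Let $\delta=c/\sqrt T$, with $c$ so small that $\mathbb P_{\delta w}$ and $\mathbb P_{-\delta w}$ differ by at most $\frac12$ on every event.

On each run, at least half of the plays lie outside $\mathcal X[w]$, or at least half lie outside $\mathcal X[-w]$. For one of the two signs, the corresponding event has probability at least $\frac14$ under $\mathbb P_{\pm\delta w}$. The regret is then $\Omega(\delta T)=\Omega(\sqrt T)$.

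### B.3. Finite depth

Let $\kappa(K)=k<\infty$. The hiring game limited to $k+1$ rounds has bounded length. By backward induction, the adversary has a strategy that prevents the player from completing it. Fix this strategy. The player has finitely many move sequences, so only finitely many positions and vectors arise against it. None of them depends on $T$.

Put $\rho=T^{\alpha_k}$, and suppose that the lower bound fails. Then, along a sequence $T\to\infty$, there are algorithms with budget $K$ and worst-case regret at most $R=\rho/\lambda^2$, where $\lambda\to\infty$. All limits below are taken along this sequence. We use these algorithms to defeat the adversary's strategy.

Define deadlines and scales by
$$t_j=\lfloor\rho^{2-2^{1-j}}\rfloor\quad(0\le j\le k+1),\qquad\delta_j=\frac1{\lambda\sqrt{t_{j-1}}}\quad(1\le j\le k+1).$$
Then $t_0=1$, $t_{k+1}=T$, and
$$\delta_1\to0,\qquad\delta_{j+1}/\delta_j\to0,\qquad\delta_jt_j=\Theta(\lambda R).\tag{5}$$

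A *position* in round $j$ records the faces $\mathcal X=F_1\supseteq\dots\supseteq F_j$, the final vectors $\theta_1,\dots,\theta_{j-1}$ of the earlier rounds, the current vector $\theta_j$, and the hired set $S$. To each position we attach:

- the parameter $\vartheta=\sum_{i\le j}\delta_i\theta_i$;
- the first step $\tau_0$ at which the algorithm makes a request on $F_j\setminus S$, with $\tau_0=\infty$ if there is none;
- the stopping time $\tau=\min\{t_j,\max\{t_{j-1},\tau_0\}\}$.

**Claim 1.** *Under $p_\vartheta$, actions outside $F_j$ have gap $\Omega(\delta_{j-1})$, and actions outside $F_j[\theta_j]$ have gap $\Omega(\delta_j)$. This remains true if $\theta_j$ is replaced by any fixed vector.*

The first assertion is vacuous for $j=1$. Write $F_{j+1}=F_j[\theta_j]$, and take $y\in F_{j+1}$ and $x\in F_i\setminus F_{i+1}$. The number $(c_y-c_x)^\top\theta_l$ is zero for $l<i$ and positive for $l=i$. By (5), $(c_y-c_x)^\top\vartheta=\Omega(\delta_i)$, which proves the claim.

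**Claim 2.** *For fixed $w\in\ker M_{S\cap F_j}$, the laws $\mathbb P_\vartheta$ and $\mathbb P_{\vartheta+\delta_jw}$ differ by $o(1)$ on events determined by step $\tau$.*

We bound $\mathbb E_\vartheta J$ in Lemma B.1. Requests on $S\cap F_j$ do not count. Up to step $\tau$, there are at most $t_{j-1}$ requests on $F_j\setminus S$ if $\tau_0\le t_{j-1}$, and at most one otherwise.

For $j=1$ there are no other actions. For $j\ge2$, Claim 1 and the regret bound show that actions outside $F_j$ are played $O(R/\delta_{j-1})=O(t_{j-1}/\lambda)$ times in expectation. Thus $\mathbb E_\vartheta J=O(t_{j-1})$, and the difference is $O(\delta_j\sqrt{t_{j-1}})=O(1/\lambda)$.

**Claim 3.** *If $S$ does not resolve $F_j$, then $\mathbb P_\vartheta(\tau_0>t_j)=o(1)$.*

There is $w\in\ker M_{S\cap F_j}$ such that $c_x^\top w$ is not constant on $F_j$. After scaling $w$ by a large constant, we have $F_j[\theta_j\pm w]\subseteq F_j[\pm w]$. The sets $F_j[\theta_j+w]$ and $F_j[\theta_j-w]$ are then disjoint.

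Let $A_\pm$ be the event that $\tau_0>t_j$ and at least half of the first $t_j$ plays lie outside $F_j[\theta_j\pm w]$. These two events cover $\{\tau_0>t_j\}$. They are determined by step $\tau$, since $\tau=t_j$ on both. Claim 1, Markov's inequality and (5) give
$$\mathbb P_{\vartheta\pm\delta_jw}(A_\pm)=O\Big(\frac R{\delta_jt_j}\Big)=o(1).$$
Claim 2 transfers both bounds to $\mathbb P_\vartheta$, proving Claim 3.

**Defeating the adversary.** Call a position *likely* if
$$\limsup\ \mathbb P_\vartheta(\text{every action of }S\text{ has been requested by step }\tau)>0.$$
The first position is likely because $S=\emptyset$. We show that play can always continue from a likely position to another one, until $k+1$ rounds are complete.

Suppose first that $S$ does not resolve $F_j$. When $\tau_0\le t_j$, we have $\tau_0\le\tau$. By Claim 3 and the finiteness of $\mathcal X$, some $z\in F_j\setminus S$ therefore satisfies
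$$\limsup\ \mathbb P_\vartheta(\text{every action of }S\cup\{z\}\text{ has been requested by step }\tau)>0.\tag{6}$$
The algorithms have budget $K$, so $|S|<K$ and the player may name $z$. The adversary responds with some $w\in\ker M_{S\cap F_j}$. By Claim 2, inequality (6) also holds under $\mathbb P_{\vartheta+\delta_jw}$. Adding $z$ to $S$ cannot decrease $\tau$, so the new position is likely.

Suppose instead that $S$ resolves $F_j$, so that round $j$ is complete. If $j\le k$, the adversary announces $\theta_{j+1}$. By Lemma B.1, adding $\delta_{j+1}\theta_{j+1}$ to $\vartheta$ changes the probability that all of $S$ has been requested by step $t_j$ by
$$O(\delta_{j+1}\sqrt{t_j})=O(1/\lambda).$$
The old stopping time is at most $t_j$, and the new one is at least $t_j$. The new position is therefore likely.

The player thus completes $k+1$ rounds, contradicting the choice of the adversary's strategy. ∎

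## C. Proof of Theorem 4.3

Let $L_z$ be the row space of $M_z$. Given an ordering of $\mathcal X$, define the *greedy set* $G(F)$ of a face $F$ as follows. An action $z\in F$ belongs to $G(F)$ if $L_z$ is not contained in the sum of the spaces $L_y$ over the earlier actions $y\in F$. Then $|G(F)|\le n$ and $\ker M_{G(F)}=\ker M_F$.

By local observability, $G(F)$ resolves $F$, so the player can always hire from $G(F)$. This gives $B_k\le kn$. Faces of dimension zero need no hires, and a chain contains at most $n$ faces of positive dimension. This gives $B_\infty\le n^2$. The remaining bound follows from the next lemma.

**Lemma C.1.** *There is an ordering of $\mathcal X$ such that every chain of faces $\mathcal C$ satisfies*
$$\Big|\bigcup_{F\in\mathcal C}G(F)\Big|\le2n\log_2(|\mathcal X|+1).$$

*Proof.* Let $Q=|\mathcal X|$. It suffices to treat maximal chains $F^0\subset\dots\subset F^d=\mathcal X$, where $\dim F^i=i$ and $d\le n$. Choose $x_i\in F^i\setminus F^{i-1}$ for $i<d$, with $F^{-1}=\emptyset$. Then $F^i$ consists of the actions whose reward vectors lie in the affine hull of $c_{x_0},\dots,c_{x_i}$. These choices determine the chain, so there are at most $Q^n$ maximal chains.

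Fix a maximal chain $\mathcal C$, and let $F_z$ be its smallest face containing $z$. For $Y\subseteq\mathcal X$, call $z\in Y$ *pivotal in $Y$* if
$$L_z\not\subseteq\sum_{y\in(Y\cap F_z)\setminus\{z\}}L_y.$$
Each $Y$ has at most $n$ pivotal elements. To see this, list them so that the faces $F_z$ are nondecreasing. All predecessors of $z$ in the list lie in $Y\cap F_z$. Hence each listed element strictly enlarges the sum of the row spaces before it.

Now order $\mathcal X$ uniformly at random. Let $I_i$ indicate that the $i$th action is pivotal in the set of the first $i$ actions. An action $z$ belongs to some $G(F)$ with $F\in\mathcal C$ exactly when it belongs to $G(F_z)$. The size of the union is therefore $Z_{\mathcal C}=\sum_iI_i$.

Condition on the actions in positions $i+1,\dots,Q$. This determines $I_{i+1},\dots,I_Q$ and the set of the first $i$ actions. The $i$th action is uniform in that set, so $I_i=1$ has conditional probability at most $n/i$. Consequently,
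$$\mathbb E\,2^{Z_{\mathcal C}}\le\prod_{i=1}^Q\Big(1+\frac ni\Big)=\binom{Q+n}n\le(Q+1)^n.$$
Summing over maximal chains gives $\mathbb E\sum_{\mathcal C}2^{Z_{\mathcal C}}\le(Q+1)^{2n}$. For some ordering the sum is at most this value, and that ordering has the required property. ∎

## D. Proofs for Section 5

### D.1. Proof of Theorem 5.1(a)

*Upper bound.* A face that contains an action contains all actions with the same assignment. Their feedback rows sum to a positive multiple of the assignment's reward vector. The instance is therefore locally observable, and Theorem 4.3 applies. Since $(M/2)^{N/2}\le|\mathcal X|\le(2M)^N$, both $\log|\mathcal X|$ and $h$ are $\Theta(N\log M)$.

*Lower bound.* Consider faces of the following form. Workers $1,\dots,i-1$ have prescribed tasks. Worker $i$ is confined to a set $A$ of at least two of the remaining tasks. The other workers are unrestricted. The face $\mathcal X$ has this form.

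Splitting $A$ into two nearly equal parts splits the face into two disjoint faces. When a part is a single task, we regard that task as prescribed and pass to worker $i+1$. Each worker $i\le N/2$ starts with more than $M/2$ available tasks, and so accounts for at least $\lfloor\log_2(M/2)\rfloor$ splits. Hence the first $h$ faces in any sequence of splits have $i\le N/2$.

Each of these faces has dimension at least $n/16$. Indeed, fix the task of worker $i$. Among the remaining $N-i$ workers and $M-i$ tasks, choose a worker $a_0$ and a task $b_0$. For every other remaining worker $a$ and task $b$, the vector
$$e_{ab}+e_{a_0b_0}-e_{ab_0}-e_{a_0b}$$
is a difference of two assignments in the face. These vectors are linearly independent, and their number is
$$(N-i-1)(M-i-1)\ge(N/2-1)(M/2-1)\ge n/16.$$
Each action supplies one feedback row. Resolving the face therefore requires at least $n/16$ hired actions inside it.

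The adversary alternates between two moves. In odd rounds, he announces $\theta=0$ and never changes it. The face stays the same, and the player must end the round with at least $n/16$ hired actions in it.

In even rounds, the face is already resolved, so there are no hires. He splits the face and selects a part that contains at most half of its hired actions. To do so, he lets $\theta$ be the indicator of the corresponding pairs of worker $i$. At least $n/32$ hired actions then leave the face permanently.

Completing $2j-1$ rounds, where $j\le h$, thus takes at least $(j-1)n/32+n/16\ge jn/32$ hires. Take $j=\min\{\lceil k/2\rceil,h\}$. The statement about regret follows from Theorem 4.2. ∎

### D.2. Proof of Theorem 5.1(b)

Replace $M_x$ by zero outside the fixed set, and allow budget $|\mathcal X|$. Pair each assignment with the one obtained by exchanging the tasks of workers 1 and 2. For some pair, neither assignment occurs in the fixed set.

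Let $\theta$ be the indicator of the union of these two assignments. The face $\mathcal X[\theta]$ consists exactly of their actions, and it cannot be resolved. By announcing $\theta$ and keeping it, the adversary wins by round 2. The depth is at most $1$, so Theorem 4.2 gives regret $\Omega(T^{2/3})$. ∎

### D.3. Proof of Proposition 5.2

The *features* of an assignment are its $N$ pairs and its $M-N$ unused tasks. By linear programming duality, there are numbers $u_a$ and $w_b\ge0$ such that $u_a+w_b\ge\nu_{ab}$ and $\sum_au_a+\sum_bw_b$ is the optimal reward. Give the pair $(a,b)$ the price $u_a+w_b-\nu_{ab}$, and give the unused task $b$ the price $w_b$. Prices are nonnegative, and the gap of an assignment is the total price of its features.

Use the ordering from Lemma C.1, and let $F_1=\mathcal X$. In phase $j$, play each action of $G(F_j)$ for $4^j$ steps. Since $s=1$, this samples every pair that occurs in $F_j$. With probability at least $1-1/T$, all pair estimates in all phases $j$ have error at most
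$$\varepsilon_j=O\big(2^{-j}\sqrt{\ln(nT)}\big).$$

Call an assignment of $F_j$ *promising* if its estimated reward is within $2N\varepsilon_j$ of the largest estimate in $F_j$. Allow exactly the features that occur in promising assignments. Let $F_{j+1}$ consist of the actions that have only allowed features.

The number of disallowed features is a nonnegative affine function of the reward vector, and it vanishes exactly on $F_{j+1}$. Thus $F_{j+1}$ is a face. The set of allowed features can only shrink, so $F_{j+1}\subseteq F_j$. Lemma C.1 now gives the budget on every run.

When the estimates are accurate, an optimal assignment is always promising, and every promising assignment has gap at most $4N\varepsilon_j$. Each allowed feature then has price at most $4N\varepsilon_j$. Since an assignment has $M$ features, all gaps in $F_{j+1}$ are at most $4n\varepsilon_j$.

Gaps never exceed $N$, which covers the first phase and the failure event. Phase $j$ lasts at most $\min\{n4^j,T\}$ steps. The regret is therefore
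$$O\Big(N+n\sqrt{\ln(nT)}\sum_{j\ge1}2^{-j}\min\{n4^j,T\}\Big)=O\big(n^{3/2}\sqrt{T\ln(nT)}\big).\qquad∎$$
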